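\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\relu}{\mathit{ReLU}}

\begin{document}

\title{Correctness of Neural Network Lumping\\ via a Single Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{NN Lumping via a Single Substitution}
\institute{}
\maketitle

\begin{abstract}
Pruning makes a neural network cheaper to run, but it usually changes the
function that the network computes. Ressi, Romanello, Piazza and Rossi used
the lumpability of Markov chains to describe a pruning that does not: their
main theorem states that the quotient by a proportional exact lumpability
has the same semantics as the original network.

We give a proof that consists of one substitution. The equation of a class
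in the reduced network, multiplied by a constant, is the equation of any
chosen member of that class in the original network. No lemma and no
intermediate network is needed.

The hypothesis requires one correction: a layer must be tested on the
weights it has after the previous layer is merged. If the original weights
are simply summed over classes, as the printed formula suggests, the theorem
fails on six nodes. We determine the partitions and scalings for which that
version is valid, and show that our proof covers all of them.
\end{abstract}

\section{Introduction}
A trained \emph{Neural Network} (\emph{NN}) is often too large for the
device on which it should run. \emph{Pruning} addresses this by deleting
neurons, normally at the price of some accuracy. There is no such price when
the deleted neuron always outputs a fixed multiple of what a surviving
neuron outputs, since the survivor can take over its outgoing edges.

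Performance evaluation has a long-standing tool for recognizing redundancy
from the weights of a graph alone. \emph{Exact lumpability}
\cite{schweitzer,buchholz} merges states of a Markov chain that receive the
same total rate from every class of a partition. Ressi, Romanello, Piazza
and Rossi \cite{ressi22} allowed the totals to agree up to positive factors,
and applied the resulting \emph{proportional exact lumpability} to networks
with ReLU or LeakyReLU activations. Their main result
\cite[Theorem~1]{ressi22} is that a network $\cN$ and its quotient $\cN/\cR$
agree on all inputs.

The natural way to prove this starts from $\cN$. One shows that equivalent
neurons take proportional values, and then that merging them does no harm.
We start from $\cN/\cR$ instead. We copy the value of each class to its
members, suitably scaled, and observe that the copies satisfy the equations
of $\cN$. Proportionality then holds by construction, and the proof comes
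down to two equalities, which treat all classes and all layers together.

We should be explicit about the statement being proved. The definition in
\cite{ressi22} contains sums of weights coming from the previous layer. We
take these sums with the scaling factors that merging the previous layer
introduces. The printed formula has no such factors, and read in that way
the theorem is false (Proposition~\ref{prop:counter}). The quotient, the
activations and the conclusion are those of \cite{ressi22}, with no
restriction on depth, width or inputs. Moreover, for every partition and
scaling on which the printed condition guarantees the conclusion, it is
equivalent to ours (Theorem~\ref{thm:sharp}).

Section~\ref{sec:related} compares the argument with earlier ones, and
Section~\ref{sec:prel} fixes the notation. The proof is in
Section~\ref{sec:lnn}. Section~\ref{sec:sharp}, on which the proof does not
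depend, justifies the correction, and Section~\ref{sec:conclusion} sums up.

\section{Related Work}
\label{sec:related}
The proof in \cite{ressi22} is a sketch that treats two equivalent neurons
of the first hidden layer. The scaling factors of the input layer are
trivial, so the issue mentioned above does not arise there. The same authors
later published a journal article on the method \cite{ressi24}. We could not
consult its full text, and our comments and numbering refer only to the
arXiv version of \cite{ressi22}.

The closest complete proof that we know is due to Prabhakar
\cite{prabhakar}, for the case without scaling. It introduces consistent
valuations and an abstraction map defined on them. One lemma shows that a
layer preserves consistency, a second shows that it commutes with
abstraction, and an induction combines them. To reach the proportional case
one must add the invariance of ReLU networks under positive rescaling, for
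which see Armenta and Jodoin \cite{armenta}. The single computation of
Section~\ref{sec:lnn} replaces both lemmas and the rescaling theorem.

A second route goes through the pruning literature. Srinivas and Babu
\cite{srinivas} merge similar neurons by adding their outgoing weights. Kim
et al.\ \cite{kim} factor a nonnegative scaling matrix out of a layer, prove
that it commutes with ReLU, and absorb it into the next layer. On a single
layer, our substitution is multiplication by such a matrix. To obtain the
theorem in their way, one builds a sequence of partly reduced networks,
checks that the factorization is available at each step, and identifies the
last network with $\cN/\cR$. We do not need this sequence.

Finally, lifting solutions from a quotient is a classical idea, and we claim
no credit for it. It is how eigenvectors are obtained from equitable
partitions \cite{godsil}, and how computations and trajectories are carried
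along graph fibrations \cite{boldivigna,deville}. Boldi, Velarde and Makse
\cite{boldi26} have recently developed fibrations of weighted graphs and
applied them to network compression. Our contribution is to use this idea,
with scaling factors, as the entire proof, and to settle which hypothesis
the theorem needs.

\section{Preliminaries}
\label{sec:prel}
We use the networks of \cite{prabhakar,ressi22}. Since a node determines its
layer, we drop the layer index from weights, biases and scalings.

\subsection*{Neural Networks}

\begin{definition}[Neural Network]
A \emph{NN} $\cN$ consists of disjoint, finite, nonempty layers
$\cS_0,\dots,\cS_k$ with union $\cS$ and, for each $1\le\ell\le k$, of:
\begin{itemize}
\item real weights $W(u,v)$, for $u\in\cS_{\ell-1}$ and $v\in\cS_\ell$;
\item real biases $b(v)$, for $v\in\cS_\ell$;
\item an activation function $A_\ell$, which is ReLU or LeakyReLU.
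\end{itemize}
\end{definition}

Thus $A_\ell(s)=s$ for $s\ge0$ and $A_\ell(s)=\alpha_\ell s$ for $s<0$,
where $\alpha_\ell=0$ for ReLU. In particular,
\begin{equation}\label{eq:hom}
r\,A_\ell(s)=A_\ell(rs)\qquad\text{for all } r>0,\ s\in\mathbb R\,.
\end{equation}

\begin{definition}[Semantics]
A \emph{run} of $\cN$ is a function $x:\cS\to\mathbb R$ such that
\begin{equation}\label{eq:run}
x(v)=A_\ell\Big(b(v)+\sum_{u\in\cS_{\ell-1}}W(u,v)\,x(u)\Big)
\qquad(1\le\ell\le k,\ v\in\cS_\ell)\,.
\end{equation}
These equations define each layer from the one before, so every input
$\xi:\cS_0\to\mathbb R$ extends to exactly one run. The output
$\sem{\cN}(\xi)$ is the restriction of this run to $\cS_k$.
\end{definition}

\subsection*{Lumpability}
An equivalence relation on the states of a Markov chain with generator $Q$
is an \emph{exact lumpability} if
$\sum_{u\in C}Q(u,v)=\sum_{u\in C}Q(u,t)$ for every class $C$ and all
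equivalent $v,t$. The proportional variant multiplies the two sides by
positive numbers $\rho(v)$ and $\rho(t)$. On a network, the corresponding
data are as follows.

\begin{definition}[Scaled Partition]
A \emph{scaled partition} $(\cR,\rho)$ consists of a function
$\rho:\cS\to\mathbb R_{>0}$ and an equivalence relation $\cR$ on $\cS$ such
that each class lies within one layer and the classes in $\cS_0$ and $\cS_k$
are singletons.
\end{definition}

We write $[v]$ for the class of $v$, and identify input and output nodes
with their classes. We choose an arbitrary representative in each class,
write $\bar v$ for that of $[v]$, and put
$$c(v)=\rho(\bar v)/\rho(v)\,.$$
Then $c=1$ on representatives, and in particular on $\cS_0\cup\cS_k$.

\section{Lumping Neural Networks}
\label{sec:lnn}
When a class $C$ is merged into its representative, the construction of
\cite{ressi22} replaces the edges from $C$ to a node $v$ by one edge of
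weight $\sum_{u\in C}c(u)W(u,v)$. Lumpability asks these weights, together
with the biases, to be proportional for equivalent nodes.

\begin{definition}[Proportional Exact Lumpability over a NN]\label{def:lump}
A scaled partition $(\cR,\rho)$ is a \emph{proportional exact lumpability}
over $\cN$ if, for all $1\le\ell\le k$, all equivalent $v,t\in\cS_\ell$ and
all classes $C\subseteq\cS_{\ell-1}$,
\begin{align}
\rho(v)\,b(v)&=\rho(t)\,b(t)\,,\tag{B}\label{eq:B}\\
\rho(v)\sum_{u\in C}c(u)W(u,v)&=\rho(t)\sum_{u\in C}c(u)W(u,t)\,.
\tag{W}\label{eq:W}
\end{align}
\end{definition}

Changing the representative of $C$ multiplies both sides of \eqref{eq:W} by
the same positive number, so the notion does not depend on the
representatives. The factor $c(u)$ is the only difference from
\cite[Definition~6]{ressi22}. Note that \eqref{eq:W} holds whenever the
incoming weights are proportional edge by edge, that is,
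$\rho(v)W(u,v)=\rho(t)W(u,t)$ for all $u$, as in \cite[Figure~3]{ressi22}.

The quotient is that of \cite[Definition~7]{ressi22}, written in terms
of~$c$.

\begin{definition}[Proportional Reduced NN]\label{def:red}
For a scaled partition $(\cR,\rho)$, the network $\cN/\cR$ has layers
$\cS_\ell/\cR$, the same activations as $\cN$, and
$$b'([v])=b(\bar v)\,,\qquad
W'(C,[v])=\sum_{u\in C}c(u)W(u,\bar v)\,.$$
\end{definition}

\begin{theorem}\label{thm:main}
If $(\cR,\rho)$ is a proportional exact lumpability over $\cN$, then, for
every choice of representatives,
$$\sem{\cN/\cR}=\sem{\cN}\,.$$
\end{theorem}

\begin{proof}
Taking $t=\bar v$ in \eqref{eq:B} and \eqref{eq:W} and dividing by $\rho(v)$
gives
\begin{equation}\label{eq:key}
c(v)\,b'([v])=b(v)\,,\qquad
c(v)\,W'(C,[v])=\sum_{u\in C}W(u,v)\,c(u)\,.
\end{equation}
Let $y$ be the run of $\cN/\cR$ on any input, and put $x(v)=c(v)\,y([v])$.
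For $v\in\cS_\ell$ with $\ell\ge1$, multiply the equation of $[v]$ by
$c(v)$. With $C$ ranging over the classes in $\cS_{\ell-1}$, we get
\begin{align*}
x(v)&\overset{\eqref{eq:hom}}{=}
A_\ell\Big(c(v)\,b'([v])+\sum_C c(v)\,W'(C,[v])\,y(C)\Big)\\
&\overset{\eqref{eq:key}}{=}
A_\ell\Big(b(v)+\sum_C\sum_{u\in C}W(u,v)
\underbrace{c(u)\,y(C)}_{x(u)}\Big)\,.
\end{align*}
So $x$ is a run of $\cN$. It has the same input and the same output as $y$,
because $c=1$ on $\cS_0\cup\cS_k$.
\qed
\end{proof}

\begin{example}\label{ex:good}
Take the layers $\{i\},\{p,q\},\{v,t\},\{z\}$. Writing each node for its
value, let
\begin{gather*}
p=\relu(i)\,,\qquad q=\relu(2i)\,,\\
v=\relu(2p-1)\,,\qquad t=\relu(3q-3)\,,\qquad z=\relu(v+t)\,.
\end{gather*}
Let each layer be one class, with $p$ and $v$ as the hidden representatives.
Put $\rho(q)=1/2$, $\rho(t)=1/3$ and $\rho=1$ elsewhere, so that $c(q)=2$
and $c(t)=3$. The weights $(2,0)$ into $v$ and $(0,3)$ into $t$ are not
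proportional. The sums in \eqref{eq:W}, however, are $2$ and $6$, and
Definition~\ref{def:lump} is satisfied. The reduced network is a path with
weights $1,2,4$ and biases $0,-1,0$. On input $1$ its run is $(1;1;1;4)$,
which the substitution turns into the run $(1;1,2;1,3;4)$ of $\cN$.
\end{example}

The proof uses \eqref{eq:hom} only with $r=c(v)$. Hence the activation may
be arbitrary in any layer on which $c=1$, such as the output layer. It also
never uses that edges join adjacent layers. It therefore applies to networks
with skip connections, once $C$ ranges over the classes of all earlier
layers in Definitions~\ref{def:lump} and~\ref{def:red} and in the proof.

\section{Sharpness Results}
\label{sec:sharp}
The sums in \cite[Definition~6]{ressi22} run over $u\in S'$, where
``$S'\in\cS_{\ell-1}$''. If $S'$ stands for a single node, either of the
original layer or of that layer after it has been merged, then the condition
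implies \eqref{eq:W} and Theorem~\ref{thm:main} applies. The most direct
reading, however, is the one that parallels Markov chains: $S'$ is a class
$C$, the weights are the original ones, and \eqref{eq:W} is replaced by
\begin{equation}
\rho(v)\sum_{u\in C}W(u,v)=\rho(t)\sum_{u\in C}W(u,t)\,.
\tag{P}\label{eq:P}
\end{equation}
With this hypothesis the theorem fails, and no other formula for the reduced
weights can restore it.

\begin{proposition}\label{prop:counter}
There are a ReLU network $\cN$ with six nodes and a scaled partition
satisfying \eqref{eq:B} and \eqref{eq:P} such that no ReLU network with the
layers of $\cN/\cR$ computes $\sem{\cN}$.
\end{proposition}

\begin{proof}
Keep the layers and classes of Example~\ref{ex:good}, and let
\begin{gather*}
p=\relu(i)\,,\qquad q=\relu(2i)\,,\\
v=\relu(p-1)\,,\qquad t=\relu(q-1)\,,\qquad z=\relu(t-3v)\,.
\end{gather*}
Put $\rho(q)=1/2$ and $\rho=1$ elsewhere. Both sides of \eqref{eq:B} equal
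$0$ for the pair $p,q$ and $-1$ for the pair $v,t$. Both sides of
\eqref{eq:P} equal $1$ for either pair. The inputs $0,1,2$ give the outputs
$0,1,0$. A ReLU network with one node per layer is a composition of monotone
functions of one variable, so it cannot produce these outputs.
\qed
\end{proof}

For some scaled partitions \eqref{eq:P} does guarantee the conclusion. The
next result shows that this happens only when \eqref{eq:P} is equivalent to
\eqref{eq:W}, so all these cases are instances of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:sharp}
Fix the layers, the activations, a scaled partition $(\cR,\rho)$ and its
representatives. The following are equivalent:
\begin{enumerate}
\item[(a)] $\sem{\cN/\cR}=\sem{\cN}$ for all weights and biases that satisfy
\eqref{eq:B} and \eqref{eq:P};
\item[(b)] for each $1\le\ell\le k$, the relation $\cR$ is the identity on
$\cS_\ell$, or $c=1$ on $\cS_{\ell-1}$;
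\item[(c)] \eqref{eq:P} and \eqref{eq:W} are satisfied by the same weights.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (b), in each layer the conditions \eqref{eq:P} and \eqref{eq:W} are
both trivial or are identical, which gives (c). Theorem~\ref{thm:main} shows
that (c) implies (a).

Suppose that (b) fails at $\ell$. Then there are $u\in\cS_{\ell-1}$ with
$c(u)\ne1$ and $t\in\cS_\ell$ with $t\ne\bar t$, and so $2\le\ell\le k-1$.
In each layer $j$ choose a class $C_j$, with representative $r_j$, such that
$C_{\ell-1}=[u]$ and $C_\ell=[t]$. For $j\ge1$, let the \emph{parent} of
every node of $C_j$ be $r_{j-1}$, with two exceptions: the parent of $t$ is
$u$, and the parent of $r_{\ell+1}$ is $t$. Give the edge that enters
$v\in C_j$ from its parent the weight $c(v)$, and set all other weights and
all biases to zero. Then \eqref{eq:B} holds. So does \eqref{eq:P}: its two
sides equal $\rho(r_j)$ for a pair in $C_j$ and $C=C_{j-1}$, and they vanish
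otherwise.

Set all inputs to $1$. No negative value occurs in either network, so the
activations act as the identity. In $\cN$, the value of $r_k$ is the product
of the weights along the path
$$r_0,\dots,r_{\ell-2},\,u,\,t,\,r_{\ell+1},\dots,r_k\,,$$
which is $c(u)c(t)$. In $\cN/\cR$, the only nonzero weight into $C_j$ comes
from $C_{j-1}$, and it equals the value of $c$ at the parent of $r_j$. This
is $c(t)$ for $j=\ell+1$ and $1$ for every other $j$. The output at $r_k$ is
therefore $c(t)\ne c(u)c(t)$, and (a) fails.
\qed
\end{proof}

For instance, (b) holds when there is only one hidden layer, when no two
consecutive layers are both reduced, and when $\rho$ is constant on each
class.

\section{Conclusion}
\label{sec:conclusion}
Proportional exact lumping preserves the semantics of a network because the
substitution $x(v)=c(v)\,y([v])$ turns every run of the quotient into a run
of the original. The substitution also dictates the hypothesis: a node $u$
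carries $c(u)$ times the value of its class, so its outgoing weights must be
counted with that factor. Omitting the factor either leaves the condition
unchanged or admits a counterexample. We have not addressed the separate
problem of computing a maximum lumpability \cite[Theorem~2]{ressi22}, which
would have to be examined anew for Definition~\ref{def:lump}.

\end{document}
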